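# How Well Can a Sparsity Penalty Locate the Null Region? Exact Rates for Functional SCAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally sparse coefficient functions are commonly estimated by least squares with a roughness penalty and a sparsity penalty. We determine how accurately this approach can recover the null region and the coefficient function together when the regression is ill-posed. Suppose the predictor has order $\alpha$, the coefficient function leaves zero like a $q$th power, and the $m$th derivative is penalized. On a fine spline grid or in the continuum, functional SCAD attains the rate
$$n^{-1/(2q+2\alpha+1+g)},\qquad g=\frac{2\alpha-1}{2m+2\alpha}.$$
No monotone penalty on the magnitude of the function does better, even if it is tuned with knowledge of the truth. This rate is polynomially slower than minimax. We also find the best rate for every dyadic number of knots, up to logarithms. With the right number, functional SCAD is minimax optimal. Convex pointwise penalties are polynomially suboptimal for every number of knots.

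*Keywords:* ill-posed problem, null region, number of knots, smoothly clipped absolute deviation.

## 1 Introduction

Consider the functional linear model
$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+e_i,\qquad i=1,\dots,n,$$
where the $X_i$ are independent copies of a centered process $X$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the $X_i$. The null region $N(\beta)=\{t:\beta(t)=0\}$ is where the predictor has no effect. We ask how accurately one penalized fit can find this region and estimate $\beta$ on its complement $S(\beta)$.

Without local sparsity, the theory is well developed. Cardot et al. (2003) and Crambes et al. (2009) analyzed splines with a roughness penalty, and Hall and Horowitz (2007) and Yuan and Cai (2010) obtained optimal rates. For penalized splines, the number of knots matters little once it is large enough (Ruppert, 2002).

James et al. (2009) and Zhou et al. (2013) proposed estimators with exact zeros. Lin et al. (2015) introduced the functional SCAD (fSCAD) penalty and combined it with a roughness penalty in the one-stage SLoS estimator. They state consistency of a local minimizer and of its null region, without a rate, and regard the number of knots as inessential. Later work treats truncated models (Hall and Hooker, 2016; Guan et al., 2020), several covariates (Cao et al., 2023), quantiles (Hu and Cao, 2026) and nonlinear links (Zhu et al., 2026). Proksch et al. (2018) infer supports in inverse problems by multiscale testing. To our knowledge, it has remained unknown what rate fSCAD can achieve for the null region under ill-posedness, and whether another penalty would do better.

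This paper answers both questions for global minimizers. Write $s=2q+2\alpha+1$ and $g_c=(2\alpha-1)/(2\alpha)>g$, and let $M$ be the number of spline cells.

| Estimator | Best worst-case error |
|---|---|
| Any estimator (standard benchmark) | $(\log n/n)^{1/s}$ |
| fSCAD, $M\asymp(n/\log n)^{1/s}$ | $(\log n/n)^{1/s}$ |
| fSCAD, $\sqrt n\le M\le\infty$ | $n^{-1/(s+g)}$ |
| Any monotone penalty, $\sqrt n\le M\le\infty$ | at least $n^{-1/(s+g)}$ |
| Any convex pointwise penalty, any $M$ | at least $n^{-1/(s+g_c)}$ |

Thus fSCAD is rate-optimal among monotone penalties, and its nonconvexity is necessary. However, the roughness penalty cannot replace control of the number of knots.

The closest lower bound we know is that of Zhang et al. (2017) for separable penalties in sparse linear regression. It concerns prediction under a specially constructed design and, for nonconvex penalties, a bad local minimizer. Ours holds for every covariance of order $\alpha$ and every global minimizer.

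Several ideas in the proofs have precedents. The comparison of concave penalties with subset selection appears in Zhang and Zhang (2012). Gradient and bulk penalties combine into a concave cost for concentrated masses in Bouchitté et al. (1996). Our proof of exact zeros in the continuum follows the nondegeneracy arguments of free boundary theory (Alt and Caffarelli, 1981).

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. Proofs are given in the Supplement.

## 2 Methodology

### 2.1 Functional SCAD and the SLoS Estimator

Fix integers $1\le m\le d$. For $M$ a power of two, let $V_M$ be the splines of degree $d$ on $M$ equal cells of $[0,1]$. Let $V_\infty=H^m[0,1]$. We study global minimizers $\hat\beta$ over $V_M$ of
$$Q(b)=\frac1n\sum_{i=1}^n\Big(Y_i-\int X_ib\Big)^2+\gamma\|D^mb\|_2^2+\mathcal P(b).$$

The SCAD function of Fan and Li (2001) has $p_\lambda(0)=0$ and $p_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$, with $a>2$ fixed. Let $b_{[j]}$ be the restriction of $b$ to cell $j$. The fSCAD penalty is
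$$\mathcal P(b)=\frac\kappa M\sum_{j=1}^Mp_\lambda\big(\sqrt M\|b_{[j]}\|_2\big)\quad(M<\infty),\qquad \mathcal P(b)=\kappa\int_0^1p_\lambda(|b|)\quad(M=\infty).$$
The first form, with $\kappa=M$, is the one that Lin et al. compute. The second is its limit for fixed $\kappa$, by their Theorem 1. The maximal penalty per unit length is $\tau=\kappa(a+1)\lambda^2/2$.

### 2.2 Extension to Other Penalties

A penalty is *pointwise* if it equals $\int\rho(|b|)$ or $M^{-1}\sum_j\rho(\sqrt M\|b_{[j]}\|_2)$, where $\rho$ is nondecreasing and $\rho(0)=0$. Examples are SCAD, the lasso, bridge penalties and the length of the support.

More generally, a real-valued penalty on $V_M$ is *monotone* if
$$\mathcal P(\varphi)\le\mathcal P(b)\quad\text{whenever } |b|\ge\|\varphi\|_\infty\text{ on an interval of length at least }|S(\varphi)|+2/M.$$
Here $|\cdot|$ applied to a set is Lebesgue measure. Pointwise penalties are monotone, as are their sums and increasing transformations.

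### 2.3 The Effect of Narrow Spikes

The following heuristic explains the exponent $g$. A true feature of width $\varepsilon$ and height $\varepsilon^q$ improves the fit by about $\varepsilon^s$. To retain it, one needs $\gamma\lesssim\varepsilon^{2m+2\alpha}$.

An array of $k$ well-separated spikes improves the fit by about $k/n$, by fitting noise. The roughness penalty allows each spike to be as narrow as $(\gamma k^{2\alpha-1})^{1/(2m+1)}$. Hence $k=\varepsilon^{-g}$ spikes occupy a total length of only $\varepsilon$, and a monotone penalty charges no more for them than for the true feature. The feature survives only if $n\varepsilon^s\gtrsim\varepsilon^{-g}$. A coarse grid helps because it forbids narrow spikes.

## 3 Theoretical Properties

Let $\|f\|_{-\alpha}=\sup\{\int f\phi:\|\phi\|_{H^\alpha[0,1]}\le1\}$. Let $\omega_m(f,u)_2$ be the $m$th modulus of smoothness in $L^2$. We impose two conditions.

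**(C1)** $X$ is Gaussian, and $\operatorname{Var}\int Xf\asymp\|f\|_{-\alpha}^2$ for $f\in L^2[0,1]$, where $\alpha>1/2$.

**(C2)** $\beta$ belongs to the class $\mathcal F$ of continuous functions such that $\|\beta\|_\infty\le L$, the set $S(\beta)$ has at most $L$ components, and for all $u>0$,
$$\omega_m(\beta,u)_2\le Lu^{q+1/2},\qquad|\{0<|\beta|\le u\}|\le Lu^{1/q}.$$
Here $0<q<m-1/2$, and $L$ is a sufficiently large constant.

Condition (C1) holds for the Ornstein–Uhlenbeck process with $\alpha=1$, and for Matérn processes of smoothness $\alpha-1/2$. The covariance eigenvalues are of order $j^{-2\alpha}$, so $\alpha>1/2$ is forced by $\mathbb E\|X\|_2^2<\infty$. In particular, $g$ is always positive. Condition (C2) covers piecewise smooth functions that leave zero like $|t-t_0|^q$. Case II in the simulations of Lin et al. has $q=1$.

We measure the two estimation goals together by
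$$\mathcal L(b,\beta)=|N(b)\,\triangle\,N(\beta)|+\|b-\beta\|_\infty^{1/q}.$$
A standard Fano argument, given in Section C.1, shows that no estimator makes either term $o_P\{(\log n/n)^{1/s}\}$ uniformly over $\mathcal F$.

Throughout, $M=M_n$ tends to infinity or equals infinity. Define
$$r_n(M)=\max\left\{\frac1M,\ \min\left[\Big(\frac{M\log n}{n}\Big)^{1/(s-1)},\ n^{-1/(s+g)}\right]\right\}.$$
A *dyadic* number is an integer power of two.

**Theorem 1.** *Assume (C1) and (C2). Let $h$ be dyadic with $C_0r_n(M)\le h\le2C_0r_n(M)$, where $C_0$ is a sufficiently large constant. Use fSCAD with*
$$\gamma=h^{2m+2\alpha},\qquad\tau=h^{s-1}.$$
*Suppose that $\kappa/(1+\gamma M^{2m})\to\infty$ if $M<\infty$, and that $\kappa\lambda\to\infty$ if $M=\infty$. Then a global minimizer exists with probability tending to one, and uniformly over $\beta\in\mathcal F$ and over global minimizers,*
$$\mathcal L(\hat\beta,\beta)=O_P\{r_n(M)\}.$$

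The theorem concerns the exact zero set of $\hat\beta$, with no thresholding afterwards. The next result shows that its rate cannot be improved.

**Theorem 2.** *Assume (C1). For each statement below, there are $c>0$ and $\beta_n\in\mathcal F$ such that, with probability tending to one under $\beta_n$, the bound holds simultaneously for all $\gamma\ge0$, all penalties of the stated kind, and all global minimizers.*

*(i) For monotone penalties, $\mathcal L(\hat\beta,\beta_n)\ge c\,r_n(M)/(\log n)^4$.*

*(ii) For monotone penalties and $\sqrt n\le M\le\infty$, $\mathcal L(\hat\beta,\beta_n)\ge c\,n^{-1/(s+g)}$.*

*(iii) For pointwise penalties with convex $\rho$, $\mathcal L(\hat\beta,\beta_n)\ge c\,n^{-1/(s+g_c)}$.*

Because the bounds are simultaneous, they apply when $\gamma$ and the penalty are chosen by cross-validation, by BIC or by an oracle.

Two choices of $M$ deserve comment. If $M\asymp(n/\log n)^{1/s}$, Theorem 1 allows the original scaling $\kappa=M$, with $\lambda\asymp\sqrt{\log n/n}$. The SLoS estimator is then minimax optimal for both terms of $\mathcal L$.

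The empirical rule of Lin et al. has $M\asymp n^{1/4}$. For $q\ge1$ we have $(1+g)/(s+g)<1/4$, so this rule already gives $r_n(M)=n^{-1/(s+g)}$. For example, take $q=\alpha=1$ and $m=2$. Up to logarithms, the rate is $n^{-1/5}$ with the best $M$ and $n^{-6/31}$ with the empirical rule. The functional lasso cannot beat $n^{-2/11}$.

## 4 Concluding Remarks

In locally sparse estimation the knots set the smallest feature that the sparsity penalty can select, and the roughness penalty does this only in part. A higher-order roughness penalty reduces the loss from a fine grid, since $g\to0$ as $m\to\infty$.

The results have three limits. First, they concern global minimizers, which the local quadratic approximation algorithm need not find. Second, the tuning in Theorem 1 depends on $q$ and $\alpha$. Third, Theorem 2 is a worst-case statement about the joint loss. It does not cover two-stage methods with location-dependent weights, and we do not claim that part (iii) is sharp.

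## Supplement: Proofs

## A Preliminaries

Unless stated otherwise, constants depend only on $\alpha,q,m,d,a,L,\sigma$ and the constants in (C1). Put $R=\lceil\alpha\rceil$ and
$$\langle f,f'\rangle_n=\frac1n\sum_i\int X_if\int X_if',\qquad\xi(f)=\frac1n\sum_ie_i\int X_if.$$
Given the design, $\xi$ is a centered Gaussian process with variance $\sigma^2\|f\|_n^2/n$. Up to a term free of $b$, we have $Q=Q_0+\mathcal P$, where
$$Q_0(b)=\|b-\beta\|_n^2-2\xi(b-\beta)+\gamma\|D^mb\|_2^2.$$

### A.1 Wavelets and the Design

We use biorthogonal spline wavelets of degree $d$ on $[0,1]$ with sufficiently regular duals (Dahmen et al., 1999; Primbs, 2010). Write $f=\sum_{j\ge j_0}\sum_lf_{jl}\psi_{jl}$ with $f_{jl}=\int f\tilde\psi_{jl}$, where level $j_0$ includes the scaling functions. They have the following properties.

- Both $\psi_{jl}$ and $\tilde\psi_{jl}$ are $O(2^{j/2})$ and supported in a closed interval $I_{jl}$ of length $\asymp2^{-j}$. At each level these intervals have bounded overlap.
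- The $\psi_{jl}$ with $2^j<M$ span $V_M$. For $j>j_0$, $\tilde\psi_{jl}$ annihilates polynomials of degree at most $d$.
- For $t\in\{-\alpha,0,m\}$, the squared Sobolev norm of order $t$ is equivalent to $\sum4^{jt}f_{jl}^2$.

On an interval $I$, any $\phi\in H^\alpha$ is uniformly within $C|I|^{\alpha-1/2}|\phi|_{H^\alpha(I)}$ of a polynomial of degree below $R$. This follows from Dupont and Scott (1980) and Sobolev embedding. Hence, if the $f_i$ are supported on nonoverlapping intervals of length $u$ and annihilate these polynomials,
$$\Big\|\sum_if_i\Big\|_{-\alpha}^2\lesssim u^{2\alpha-1}\sum_i\|f_i\|_1^2.\tag{1}$$

Let $h_0=n^{-1/2}\log n$. The Gaussian vector $Z$ with coordinates $\int X\psi_{jl}/(4^{-j\alpha}+h_0^{2\alpha})^{1/2}$ satisfies $\mathbb E\|Z\|^2\lesssim1/h_0$. Its empirical second moment therefore has mean squared Hilbert–Schmidt error at most $\mathbb E\|Z\|^4/n\lesssim(\log n)^{-2}$. Thus, on an event $\Omega$ of probability tending to one,
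$$\Big|\|f\|_n^2-\operatorname{Var}\int Xf\Big|\le o(1)\big(\|f\|_{-\alpha}^2+h_0^{2\alpha}\|f\|_2^2\big)\quad\text{for all }f\in L^2.\tag{2}$$
We work on $\Omega$ from now on. Since $s>2$, we have $h_0=o(n^{-1/s})$.

### A.2 Fitting Noise on a Small Set

Let $A$ be a finite union of closed intervals, made of whole cells if $M<\infty$. Call $(j,l)$ *exterior* if $I_{jl}\cap A=\emptyset$. For numbers $z_{jl}$ and $k=2^i$ with $i\ge j_0$, put
$$t_j=C_z(j-i)_+,\qquad T_k=\sum_{\rm ext}(|z_{jl}|-t_j)_+^2.$$

In both applications, $z_{jl}$ is conditionally centered Gaussian with standard deviation $O(2^{j\alpha}\|\psi_{jl}\|_n)$. By (C1), it then has uniformly exponential tails. We fix $C_z$ so large that
$$\mathbb E(|z_{jl}|-t_j)_+^2\lesssim4^{-(j-i)_+},\qquad\text{and hence}\quad\mathbb ET_k\lesssim k.\tag{3}$$

**Lemma 1.** *Let $b\in V_M$, $|S(b)\setminus A|\le\delta$ and $\eta>0$. Then*
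$$2\sqrt n\sum_{\rm ext}2^{-j\alpha}|z_{jl}b_{jl}|\le\eta n\Big(\sum_{\rm ext}4^{-j\alpha}b_{jl}^2+\gamma\|D^mb\|_2^2\Big)+C_\eta\Big(T_k+\frac\delta\ell\Big)$$
*for each of the following choices of $\ell$:*

*(a) $\ell_1(k)=(\gamma k^{2\alpha-1})^{1/(2m+1)}$, if $\gamma>0$;*

*(b) $\ell_2(k)=k^{\alpha-1/2}/(\theta\sqrt n)$, if $|b|\le\theta$ off $A$;*

*(c) $1/(M\log^3M)$, if $M<\infty$.*

*Proof.* Put $x_{jl}=\sqrt n\,2^{-j\alpha}|b_{jl}|$. For $0\le p\le1$ and $x,t\ge0$, with $x^0=1\{x\ne0\}$,
$$2|z|x\le\eta x^2+C_\eta\{(|z|-t)_+^2+t^{2-p}x^p\}.$$
To see this, use $|z|\le(|z|-t)_++t$ and distinguish $x\ge4t/\eta$ from $x<4t/\eta$. It remains to bound $\Sigma_p=\sum_{j>i}t_j^{2-p}\sum_{l:\,\rm ext}x_{jl}^p$.

(a) We first show that, for $j>j_0$,
$$|b_{jl}|\lesssim2^{j/2}|S(b)\cap I_{jl}|^{m+1/2}\|D^mb\|_{L^2(I_{jl})}.\tag{4}$$
Let $O$ be the relatively open set where $b,\dots,D^{m-1}b$ do not all vanish. Zeros of $b$ in $O$ are isolated, so $O\setminus S(b)$ is countable.

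If $I_{jl}\subset O$, then (4) follows by subtracting a Taylor polynomial. Otherwise each component $J$ of $O\cap I_{jl}$ has an endpoint outside $O$. Taylor's formula at that endpoint gives $\int_J|b|\le|J|^{m+1/2}\|D^mb\|_{L^2(J)}$. Summing over $J$ proves (4).

Take $p=1/(m+1)$, so that $(m+\frac12)p=1-p/2$. By (4) and Hölder's inequality,
$$\sum_{l:\,\rm ext}|b_{jl}|^p\lesssim2^{jp/2}\delta^{1-p/2}\|D^mb\|_2^p.$$
Since $\alpha>1/2$, summation over $j>i$ gives
$$\Sigma_p\lesssim k^{-p(\alpha-1/2)}\delta^{1-p/2}(n\|D^mb\|_2^2)^{p/2}=(n\gamma\|D^mb\|_2^2)^{p/2}\{\delta/\ell_1(k)\}^{1-p/2}.$$
Young's inequality completes this case.

(b) Take $p=1$ and use $\sum_{l:\,\rm ext}|b_{jl}|\lesssim2^{j/2}\theta\delta$.

(c) Take $p=0$. Outside $A$, the spline $b$ is nonzero on at most $\delta M$ cells. Each cell meets $O(1)$ intervals $I_{jl}$ at each of the $O(\log M)$ relevant levels, and there $t_j\lesssim\log M$. ∎

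## B Proof of Theorem 1

Write $V=V_M$. We have $h\ge1/M$, $\tau h=h^s$ and $nh^s\gtrsim\log n$. Define
$$\langle f,f'\rangle_*=\langle f,f'\rangle_n+\gamma\int D^mf\,D^mf',\qquad w_j=4^{-j\alpha}+\gamma4^{jm}.$$
Note that $w_j\ge h^{2\alpha}$ and $\sum_j2^j/w_j\lesssim h^{-2\alpha-1}$. Together with (2), this gives
$$\|f\|_*^2\asymp\sum w_jf_{jl}^2,\qquad h^\alpha\|f\|_2+h^{\alpha+1/2}\|f\|_\infty\lesssim\|f\|_*.\tag{5}$$
Thus $Q$ is coercive and weakly lower semicontinuous on $V$, and a minimizer exists.

### B.1 An Oracle Estimator

Jackson's inequality for splines and (C2) give $\sum_l\beta_{jl}^2\lesssim2^{-j(2q+1)}$. Let $\beta_h\in V$ be the part of the expansion with $2^j<1/h$. Summing geometric series and using (2), we get
$$\|\beta-\beta_h\|_n^2+\gamma\|D^m\beta_h\|_2^2\lesssim h^s,\qquad\|\beta-\beta_h\|_\infty\lesssim h^q.$$

Let $A$ be the union of the closed grid intervals of length $h$ within distance $Ch$ of $S(\beta)$. For suitable $C$ it contains $S(\beta_h)$. It has $O(1)$ components, and $|A\setminus S(\beta)|\lesssim h$.

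Let $U=\{b\in V:b=0\text{ off }A\}$, and let $\Pi$ be the $*$-orthogonal projection onto $U$. Let $b^\circ$ minimize $Q_0$ over $U$. Define
$$\Delta(f)=\langle\beta-\beta_h,f\rangle_n-\gamma\int D^m\beta_h\,D^mf,$$
so that $|\Delta(f)|\lesssim h^{s/2}\|f\|_*$. The normal equations are $\langle b^\circ-\beta_h,f\rangle_*=\xi(f)+\Delta(f)$ for $f\in U$. Hence
$$Q_0(b^\circ+v)-Q_0(b^\circ)=\|v\|_*^2-2(\xi+\Delta)(v-\Pi v),\qquad v\in V.\tag{6}$$

By (5), the part of $b^\circ-\beta_h$ due to $\Delta$ has supremum norm $O(h^q)$. The functional $f\mapsto f_{jl}$ has $*$-norm $O(w_j^{-1/2})$. So the part due to $\xi$ has conditionally Gaussian coefficients with variances $O(1/(nw_j))$. Its expected supremum norm is at most a constant times
$$\sum_j2^{j/2}\sqrt{\frac{j+1}{nw_j}}\lesssim\sqrt{\frac{\log n}{nh^{2\alpha+1}}}\lesssim h^q.$$
Therefore
$$\|b^\circ-\beta\|_\infty=O_P(h^q).\tag{7}$$

### B.2 The Noise Left by the Oracle

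Put $\zeta(v)=\xi(v-\Pi v)$. We claim that, simultaneously for all $v\in V$,
$$2\zeta(v)\le\tfrac14\|v\|_*^2+\omega\tau|S(v)\setminus A|+O_P(h^s),\tag{8}$$
where $\omega$ can be made arbitrarily small by increasing $C_0$. At least one of the following two cases holds.

*Case 1: $h\ge C_0(M\log n/n)^{1/(s-1)}$.* Fix $t$ cells outside $A$. The splines supported in $A$ and these cells are mapped by $I-\Pi$ into a space of dimension at most $(d+1)t$. There are at most $M^t$ choices of cells. A chi-square tail bound and a union bound show that, with probability tending to one,
$$\zeta(v)^2\lesssim\|v\|_*^2\,|S(v)\setminus A|\,M\log n/n\quad\text{for all }v\in V.$$
This implies (8).

*Case 2: $h\ge C_0n^{-1/(s+g)}$.* Split the expansion of $v$ into interior wavelets ($I_{jl}\subset A$), exterior wavelets, and the remaining boundary wavelets. The functional $\zeta$ vanishes on the interior part.

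If $f\in V$ vanishes on $A$, then $\|\Pi f\|_*^2=\langle f,\Pi f\rangle_n$, and so
$$\|f-\Pi f\|_n\le2\|f\|_n.\tag{9}$$
Thus (3) applies to $z_{jl}=\sqrt n\,2^{j\alpha}\zeta(\psi_{jl})$ for exterior wavelets in $V$. Set $z_{jl}=0$ for the other indices, and off $\Omega$.

Use Lemma 1(a) with $k\asymp h^{-g}$, for which $\ell_1(k)\asymp h^{1+g}$. The exterior part contributes to $2\zeta(v)$ at most
$$\tfrac18\|v\|_*^2+O_P(h^{-g}/n)+C|S(v)\setminus A|/(nh^{1+g}).$$
This has the form required in (8).

Let $W$ be the closed span of the boundary wavelets in $V$. There are $O(1)$ of them at each level. Let $W_0$ consist of those $f\in W$ such that:

1. $f_{jl}=0$ whenever $2^j<1/h$;
2. $f1_A\in V$;
3. $f$ annihilates polynomials of degree below $R$ on each grid interval of length $h$ outside $A$.

The first requirement imposes $O(\log n)$ linear conditions and confines $f$ to within $O(h)$ of the endpoints of $A$. The other two then impose $O(1)$ further conditions. For $f\in W_0$, (9), (1) and (2) give
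$$\|f-\Pi f\|_n\le2\|f1_{A^c}\|_n\lesssim h^\alpha\|f\|_2.$$

For a $*$-orthonormal basis $(f_r)$ of $W_0$, Bessel's inequality now yields
$$\sum_r\|f_r-\Pi f_r\|_n^2\lesssim\sum_{2^j\ge1/h}h^{2\alpha}/w_j\lesssim1.$$
Completing the basis to one of $W$ adds $O(\log n)$ terms, each at most one. Hence $\sup_{f\in W}\zeta(f)^2/\|f\|_*^2$ has conditional mean $O(\log n/n)$.

By (5), the boundary part of $v$ has $*$-norm $O(\|v\|_*)$. It therefore contributes at most $\frac18\|v\|_*^2+O_P(h^s)$, which proves (8).

### B.3 Exact Zeros

Let $\mathcal P_J$ be the part of the penalty carried by a set $J$, and put $\mathcal E(J)=\gamma\int_J(D^m\hat\beta)^2+\mathcal P_J(\hat\beta)$. We show that, with probability tending to one,
$$\tau|S(\hat\beta)\setminus A|\le C\{\mathcal E(A^c)+h^s\},\tag{10}$$
where $C$ does not depend on $C_0$.

*Finite $M$.* Let $\mu=(1+\gamma M^{2m})/M$. The B-splines $B_r$ satisfy $\|\sum c_rB_r\|_*^2\lesssim\mu\sum c_r^2$. Adding any multiple of one $B_r$ raises the penalty by at most $(d+1)\tau/M$. By minimality, the derivative of $Q_0$ at $\hat\beta$ in the direction $B_r$ is therefore $O(\sqrt{\mu\tau/M})=O(\lambda\sqrt{\mu\kappa/M})$.

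Let $u_j=\sqrt M\|\hat\beta_{[j]}\|_2$, and let $T$ be the sum of those $u_j$ that lie in $(0,a\lambda)$. Set to zero all B-spline coefficients active on these cells. By local stability of B-splines, these coefficients are $O(\lambda)$ and have absolute sum $O(T)$.

Zero cells stay zero, and the remaining cells already paid the maximal penalty. Since $p_\lambda(u)\ge\lambda u/2$ on $[0,a\lambda]$, the change in $Q$ is at most
$$\lambda T\{C\sqrt{\mu\kappa/M}+C\mu-\kappa/(2M)\}.$$
For large $n$ this is negative unless $T=0$. So every nonzero cell pays $\tau/M$, and (10) follows.

*Infinite $M$.* Put $\nu=\kappa\lambda$ and $u_0=(\gamma/\kappa)^{1/(2m)}$. For large $n$ we have $a\lambda\le h^q$ and $u_0\le h$. For $u\le cu_0$, with $c$ small, define
$$H(u)=\lambda(u/u_0)^{2m},\qquad E(u)=\nu uH(u)=\gamma H(u)^2u^{1-2m}.$$

Suppose an interval $J$ of length $u$ has $\mathcal E(J)\le\eta E(u)$, where $0<\eta\le1$. We claim that
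$$u^r|D^r\hat\beta|\lesssim\sqrt\eta\,H(u)\quad\text{on }J,\qquad0\le r<m.\tag{11}$$
The remainder of a Taylor polynomial of degree $m-1$ satisfies these bounds. Suppose the polynomial exceeded $C'\sqrt\eta H(u)$ somewhere on $J$, with $C'$ large. By Markov's inequality for polynomials, $|\hat\beta|$ would exceed a quarter of this value on a fixed fraction of $J$. Since $\kappa p_\lambda(x)\ge\min(\nu x/2,\tau)$ and $E(u)\lesssim c^{2m}\tau u$, the penalty on $J$ would exceed $\eta E(u)$. So the polynomial is $O(\sqrt\eta H(u))$, and Markov's inequality bounds its derivatives. This proves (11).

Next let $K$ be a large constant, and let $I$ be an interval with $|I|\ge(2K+1)u$ and $\mathcal E(I)\le E(u)$. By (11), $|\hat\beta|\le\lambda$ on $I$. Among the $K$ intervals of length $u$ at each end of $I$, choose one with energy at most $E(u)/K$. Let $I'$ be the interval between the two chosen ones.

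Replace $\hat\beta$ by zero on $I'$, and by Hermite interpolants of degree $2m-1$ on the two chosen intervals. By (11), the interpolants have energy $O(E(u)/\sqrt K)$. The change $f$ satisfies
$$\|f\|_1\lesssim\{\mathcal E(I')+E(u)/\sqrt K\}/\nu\lesssim1.$$

Expanding $X$ in the dual wavelets shows that $\mathbb E\|X\|_\infty^2<\infty$. Also, $Q(\hat\beta)\le Q(0)$ bounds the mean squared residual by $n^{-1}\sum Y_i^2$. So the least squares term changes by at most $O_P(1)\|f\|_1$, with the same random factor for all intervals. As $\nu\to\infty$, minimality gives
$$\mathcal E(I')\le CE(u)/\sqrt K\le E(u/2)$$
when $K$ is large.

Start with $u=c'u_0$, where $c'$ is small compared with $1/K$, and iterate with $u/2,u/4,\dots$. In total, at most $2Ku$ is removed from each end. Hence $\hat\beta$ vanishes on the middle third of every interval of length $3u_0$ whose energy is at most $E(c'u_0)\asymp\tau u_0$.

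Finally, tile $A^c$ by intervals of length $u_0$. Apart from $O(1)$ end tiles, each tile meeting $S(\hat\beta)$ has, together with its neighbors, energy $\gtrsim\tau u_0$. Summing proves (10).

### B.4 Conclusion

Put $v=\hat\beta-b^\circ$, $\delta=|S(\hat\beta)\setminus A|$ and $F=\{t\in A:|\hat\beta(t)|\le h^q\}$. By Section B.3, $\mathcal P_A(\hat\beta)\ge\tau(|A|-|F|)$, while $\mathcal P(b^\circ)\le\tau|A|$. Combining $Q(\hat\beta)\le Q(b^\circ)$ with (6) and (8) gives
$$\tfrac12\|v\|_*^2+\mathcal P_{A^c}(\hat\beta)\le\tau|F|+\omega\tau\delta+O_P(h^s).$$

At each point of $F$, either $|v|\ge C_1h^q$ or $|\beta|\le\|b^\circ-\beta\|_\infty+(1+C_1)h^q$. For a large constant $C_1$, (C2), (5) and (7) yield
$$\tau|F|\le h^{2\alpha}\|v\|_2^2/C_1^2+O_P(h^s)\le\tfrac14\|v\|_*^2+O_P(h^s).$$

Since $v=\hat\beta$ off $A$, (10) gives $\tau\delta\lesssim\|v\|_*^2+\mathcal P_{A^c}(\hat\beta)+h^s$. For small $\omega$, these three bounds imply
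$$\|v\|_*^2+\tau\delta+\tau|F|=O_P(h^s).$$
By (5) and (7), $\|\hat\beta-\beta\|_\infty=O_P(h^q)$. Moreover,
$$|N(\hat\beta)\triangle N(\beta)|\le\delta+|A\setminus S(\beta)|+|F|=O_P(h).\qquad∎$$

## C Proof of Theorem 2

### C.1 The Test Function

Define
$$G(t)=\sum_{r=0}^R(-1)^r\binom Rr\{(t-r)(r+1-t)\}_+^q,\qquad\beta_\varepsilon(t)=\varepsilon^qG(t/\varepsilon).$$
The function $G$ is an $R$th difference, so it annihilates polynomials of degree below $R$. By (1), $\|\beta_\varepsilon\|_{-\alpha}^2\lesssim\varepsilon^s$.

An $m$th difference of $G$ with step $u$ is $O(u^q)$ within $O(u)$ of the integers. At a larger distance $x$ from them, it is $O(u^mx^{q-m})$. Hence $\omega_m(G,u)_2\lesssim u^{q+1/2}$. Also $|\{0<|G|\le u\}|\lesssim u^{1/q}$. Both bounds are invariant under the rescaling, so $\beta_\varepsilon$ and its translates lie in $\mathcal F$.

There are $\asymp1/\varepsilon$ disjoint translates. They are separated by $\asymp\varepsilon$ in each term of $\mathcal L$, and their Kullback–Leibler divergences are $O(n\varepsilon^s)$. Fano's inequality with $\varepsilon=c(\log n/n)^{1/s}$ gives the benchmark stated in Section 3.

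If the support of $\beta_\varepsilon$ is half a cell, then
$$\mathcal L(b,\beta_\varepsilon)\ge1/(2M)\quad\text{for every }b\in V_M,\tag{12}$$
because on that cell $b$ is either zero or almost everywhere nonzero.

For the main argument, take $\beta=\beta_\varepsilon$ with $\varepsilon$ dyadic. Put $A=[0,(R+1)\varepsilon]$ and $k_0=n\varepsilon^s$. Our choices of $\varepsilon$ will satisfy
$$\log^2n\le k_0=o(1/\varepsilon),\qquad\varepsilon M\ge8.$$

Fix $c_0\in(0,1)$ so that $G\ge2c_0$ on $[1/4,3/4]$, and so that on $[0,R+2]$ the function $G$ has uniform distance at least $2c_0$ from all polynomials of degree below $m$. Put $\theta=c_0\varepsilon^q$. Let $\Lambda=1$ if $M\ge\sqrt n$, and $\Lambda=\log^3n$ otherwise.

Call $b\in V_M$ *accurate* if
$$\|b-\beta\|_\infty\le\theta,\qquad|S(b)\setminus A|\le c_*\varepsilon/\Lambda,$$
where $c_*\le1$ will be chosen last. We show that no accurate function minimizes $Q$. Set
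$$\ell(k)=\max\{\ell_1(k),\ell_2(k),1/M\}.$$

### C.2 Accurate Functions Fit Little Noise

**Lemma 2.** *With probability tending to one, for all accurate $b$, all $\gamma\ge0$ and all dyadic $k\in[k_0,1/\varepsilon]$,*
$$nQ_0(b)\ge ck_0\gamma\varepsilon^{-2m-2\alpha}-C\{k+c_*\varepsilon/\ell(k)\}.$$

*Proof.* Put $v=b-\beta$ and $z_{jl}=\sqrt n\,2^{j\alpha}\xi(\psi_{jl})$.

First consider wavelets whose intervals meet $A$. Only $O(\log n)$ of them have $2^j<1/\varepsilon$. For any fixed $\eta>0$, they contribute at most $\eta n\|v\|_{-\alpha}^2+O_P(\log n)$ to $2n\xi(v)$. Each finer level has $O(2^j\varepsilon)$ of them, with $|v_{jl}|\lesssim\theta2^{-j/2}$. These contribute at most
$$C\theta\sqrt n\sum_{2^j\ge1/\varepsilon}2^{-j(\alpha+1/2)}\sum_{l:\,I_{jl}\cap A\ne\emptyset}|z_{jl}|=O_P(\sqrt{k_0}).$$
Both random terms are $o_P(k_0)$ and do not depend on $b$.

Next we show that $T_k\lesssim k$ simultaneously for the stated $k$. By (2), the $z_{jl}$ with $2^j\le1/h_0$ have a conditional covariance matrix of bounded norm. Their part of $T_k$ has conditional mean $O(k)$, and its square root is a 1-Lipschitz function of them. By Gaussian concentration, this part is $O(k)$ except with probability $e^{-k}$. By (3), the other part of $T_k$ has mean $O(k^2h_0)$, so it exceeds $k$ with probability $O(kh_0)$. Summed over $k$, these probabilities tend to zero.

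On exterior wavelets $v_{jl}=b_{jl}$. Apply Lemma 1 with the choice corresponding to the largest term in $\ell(k)$. If $M\ge\sqrt n$, then $\ell_2(k)\ge1/M$, so choice (c) is not needed. We obtain, for any fixed $\eta>0$,
$$2n\xi(v)\le\eta n(\|v\|_{-\alpha}^2+\gamma\|D^mb\|_2^2)+C_\eta\{k+c_*\varepsilon/\ell(k)\}.$$

Accuracy gives $\|v\|_2^2\lesssim\theta^2\varepsilon$. Hence $n\|v\|_n^2\ge cn\|v\|_{-\alpha}^2-Ck_0$ by (2). Finally, on $[0,(R+2)\varepsilon]$ the function $b$ has uniform distance at least $\theta$ from all polynomials of degree below $m$. Taylor's formula gives
$$n\|D^mb\|_2^2\gtrsim n\theta^2\varepsilon^{1-2m}\asymp k_0\varepsilon^{-2m-2\alpha}.$$
Taking $\eta$ small completes the proof. ∎

### C.3 Spikes Fit More

Fix a dyadic $c_2$ with $2^{R+2}(d+1)c_2\le1$.

**Lemma 3.** *With probability tending to one, $nQ_0(0)\le Ck_0$ and the following holds. For all $\gamma\ge0$ and all dyadic $k,u$ with*
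$$k_0\le k\le1/\varepsilon,\qquad k\ell_2(k)\le c_2\varepsilon,\qquad\ell(k)\le u\le c_2/k,$$
*there is $\varphi\in V_M$ such that*
$$\|\varphi\|_\infty\le\theta\ell_2(k)/u,\qquad|S(\varphi)|\le ku/(4c_2),\qquad nQ_0(\varphi)\le Ck_0-ck.$$

*Proof.* We have $n\|\beta\|_n^2\lesssim k_0$ and $n\xi(\beta)=O_P(\sqrt{k_0})$. This proves the first assertion.

Let $B$ be the cardinal B-spline on $[0,d+1]$ with integral one. Put $w=2^{-R}/k$ and $H=c_3\theta\ell_2(k)/u$, where $c_3\le2^{-R}$ is a small constant. For $0\le i<k$, define
$$\varphi_i(t)=H\sum_{r=0}^R(-1)^r\binom RrB\Big(\frac{t-i/k-rw}u\Big).$$
These functions lie in $V_M$. All spikes have disjoint supports, of length $(d+1)u\le w/4$.

We claim that, for $x\in\mathbb R^k$,
$$\Big\|\sum x_i\varphi_i\Big\|_{-\alpha}^2\asymp(Hu)^2k^{1-2\alpha}|x|^2=c_3^2|x|^2/n.\tag{13}$$
The upper bound is (1). For the lower bound, take a smooth $\chi$ supported in $(-1/2,1/2)$ and equal to one on $[0,1/4]$. The function $\sum x_i\chi((t-i/k)/w)$ has $H^\alpha$ norm $O(k^{\alpha-1/2}|x|)$, by interpolation between $L^2$ and $H^R$. Its integral against $\sum x_i\varphi_i$ is $Hu|x|^2$. This proves (13).

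Furthermore,
$$h_0^{2\alpha}\|\varphi_i\|_2^2\lesssim c_3^2\varepsilon^{2\alpha}\theta^2\ell_2(k)\le c_3^2\varepsilon^s/k\le c_3^2/n.$$
By (2), relation (13) therefore also holds for $\|\cdot\|_n$. So, given the design, the Gaussian vector $(n\xi(\varphi_i)/c_3)_i$ has covariance matrix comparable to the identity. Gaussian concentration gives $n\sum_i|\xi(\varphi_i)|\ge cc_3k$, except with probability $e^{-ck}$. These events do not depend on $\gamma$, and there are only $O(\log^2n)$ pairs $(k,u)$.

Take $\varphi=\sum_i\operatorname{sign}\{\xi(\varphi_i)\}\varphi_i$. Its height and support satisfy the stated bounds, and
$$n\gamma\|D^m\varphi\|_2^2\lesssim c_3^2k\{\ell_1(k)/u\}^{2m+1}\le c_3^2k.$$
Thus $nQ_0(\varphi)\le Ck_0+(Cc_3^2-cc_3)k$. A small $c_3$ completes the proof. ∎

### C.4 Parts (i) and (ii)

We choose a large dyadic constant $K$, then a small $c_1$, and then a small $c_*$. Let $\varepsilon$ be the largest dyadic number with
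$$n\varepsilon^s\le c_1\min(\varepsilon^{-g},\varepsilon M).$$
The two sides then agree within a factor $2^{s+1}$, and $r_n(M)\lesssim\max(1/M,\varepsilon\log n)$.

If $\varepsilon M\le\log^3n$, part (i) follows from (12). Otherwise the standing conditions on $\varepsilon$ hold. When $M\ge\sqrt n$ they always hold, and $\varepsilon\asymp n^{-1/(s+g)}$, because $2+g<s$. It therefore suffices to rule out an accurate minimizer on the events of Lemmas 2 and 3. Suppose that $\hat\beta$ is one.

We use the identities
$$k\ell_1(k)=\big(k\gamma^{1/(2m+2\alpha)}\big)^{1/(1-g)},\qquad k\ell_2(k)=\frac{(k\varepsilon)^{\alpha+1/2}}{c_0\sqrt{k_0}}=\frac\varepsilon{c_0}\Big(\frac k{k_0}\Big)^{\alpha+1/2}(k_0\varepsilon^{g_c})^\alpha.\tag{14}$$

*Step 1: $\gamma$ is small.* Monotonicity gives $\mathcal P(0)\le\mathcal P(\hat\beta)$, and hence $nQ_0(\hat\beta)\le Ck_0$. Suppose $\gamma\ge\varepsilon^{2m+2\alpha}$, and take a dyadic $k\in[k_0,2k_0)$. Then
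$$k\ell(k)\ge\max\{(k_0\varepsilon)^{1/(1-g)},k_0/M\}\ge c(c_1)\varepsilon.$$
For $c_*\le c(c_1)$, Lemma 2 gives $k_0\gamma\varepsilon^{-2m-2\alpha}\lesssim k_0$. So in every case
$$\gamma\le C_2\varepsilon^{2m+2\alpha},\tag{15}$$
with $C_2$ independent of $K$, $c_1$ and $c_*$.

*Step 2: a competitor.* Let $k$ be the largest dyadic number with $k\ell(k)\le c_2\varepsilon$. For $x\le2Kk_0$, (14) and (15) give
$$x\ell_1(x)\lesssim(Kc_1)^{1/(1-g)}\varepsilon,\qquad x/M\le2Kc_1\varepsilon,\qquad x\ell_2(x)=o(\varepsilon).$$
The last bound uses $g<g_c$. Hence $k\ge Kk_0$ if $c_1$ is small. Also $(k\varepsilon)^{\alpha+1/2}\le\varepsilon\sqrt{k_0}\to0$, so $k\le1/\varepsilon$.

Apply Lemma 3 with $u=c_2\varepsilon/k$. It gives $\varphi$ with $\|\varphi\|_\infty\le\theta$ and $|S(\varphi)|\le\varepsilon/4$. By accuracy, $\hat\beta\ge\theta$ on an interval of length $\varepsilon/2$. Monotonicity gives $\mathcal P(\varphi)\le\mathcal P(\hat\beta)$, and therefore $Q_0(\hat\beta)\le Q_0(\varphi)$.

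*Step 3: a contradiction.* Apply Lemma 2 at $k/K$. Together with Lemma 3, it gives
$$k\le C\{k/K+c_*\varepsilon/\ell(k/K)\},$$
where $C$ does not depend on $K$, $c_1$ or $c_*$. By the maximality of $k$,
$$\ell(k/K)\ge(2K)^{-\alpha}\ell(2k)>(2K)^{-\alpha}c_2\varepsilon/(2k).$$
It follows that $1\le C\{1/K+2c_*(2K)^\alpha/c_2\}$. This is false for large $K$ and small $c_*$, which proves (i) and (ii).

### C.5 Part (iii)

Now let $\varepsilon$ be the largest dyadic number with $n\varepsilon^s\le c_1\varepsilon^{-g_c}$. If $\varepsilon M<8$, use (12). Otherwise define accuracy with $\Lambda=1$. Lemma 2 then holds with $\max(\ell_1,\ell_2)$ in place of $\ell$, since choices (a) and (b) of Lemma 1 involve no logarithm.

Suppose that $\hat\beta$ is an accurate minimizer. Step 1 still gives (15), because $k_0\ge\varepsilon^{-g}$ for large $n$.

Let $k$ be the largest dyadic number with $k\ell_2(k)\le c_2\varepsilon$. By (14), $k\ge Kk_0$ for small $c_1$, and $k\varepsilon\to0$. Hence $k\ell(k)\to0$, and Lemma 3 applies with $u=c_2/k$.

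Convexity gives $\rho(x\theta)\le x\rho(\theta)$ for $0\le x\le1$. Therefore
$$\mathcal P(\varphi)\le\rho(\theta)\,\frac{\ell_2(k)}u\,\frac{ku}{4c_2}\le\frac{\rho(\theta)\varepsilon}4\le\mathcal P(\hat\beta).$$
Step 3, with $\ell_2$ in place of $\ell$, gives a contradiction. ∎
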